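# Sequential Random Sampling PIR with Overlapping DNA Pools: The Replication–Cost–Leakage Tradeoff for Large Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many copies of each file a DNA archive must keep before replication makes private retrieval cheaper. The archive stores $n$ uncoded files in pools of size $\alpha$, with each file in at most $\rho$ pools. A query returns a uniformly random file from a chosen pool, and all servers collude. For a mutual-information leakage of at most $L$ nats, we determine the optimal download cost over all layouts and adaptive schemes, up to a factor $1+o(1)$, when $\alpha\to\infty$ and $ne^{-L}/(\alpha\ln\alpha)\to\infty$. Two thresholds appear in this regime. If $L$ is bounded away from zero, subexponential replication gives no first-order gain over disjoint pools, whereas every positive exponential rate gives a gain. For any $L$, the direct-access cost $ne^{-L}$ is asymptotically attainable if and only if $\rho\ge e^{(1-o(1))\alpha}$. The lower bound holds for all finite parameters.

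## I. Introduction

DNA is a dense and durable storage medium [1], but a sequencer reads the strands of a pool at random. Many reads are therefore spent on strands that have already been seen [2]. This loss matters for private information retrieval (PIR) [3], because a user who wants to hide the desired file must collect other files as well.

Sequential random sampling DNA PIR (SRS DNA PIR) was introduced for one server in [4]. Wang, Silberstein, and Yaakobi [5] considered colluding servers that partition $n$ files into pools of size $\alpha$. They bounded the tradeoff between download cost and leakage, determined it for $\alpha=2$, and named overlapping contents as a direction for further work. They later studied coded storage on non-colluding servers with identical contents [6]. Erdoğan *et al.* [7] treat replicated servers with primer-based access.

A natural benchmark is a server with direct access to the files. Lin *et al.* [8, Theorems 2 and 4] showed that a leakage of $L$ nats then requires downloading at least $ne^{-L}$ files on average, with equality when this number is an integer.

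Overlapping pools offer a way to approach this benchmark even when all servers collude, since the user can choose a pool that is rich in files not yet seen. We ask *how much replication this takes*. To our knowledge, this question has not been studied.

We answer it for uncoded pools of a common size $\alpha\to\infty$, provided that $ne^{-L}$ grows faster than $\alpha\ln\alpha$. If each file may lie in $e^{(r+o(1))\alpha}$ pools and $L\to\ell$, then the optimal cost divided by $ne^{-L}$ tends to an explicit function $\Gamma(r,\ell)$. This function is strictly decreasing for $0\le r\le1$ and equals $1$ for $r\ge1$. For example, when $\ell\ge1$, random sampling costs a factor $e$ more than direct access. Subexponential replication does not reduce this factor, and $e^{\alpha}$ copies per file remove it. We also find the first-order cost of perfect privacy under subexponential replication, where $\Gamma$ is infinite.

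Section II gives the model and the main theorem. Section III proves the lower bound, and Section IV gives matching constructions. Section V evaluates the results, and Section VI lists open cases.

## II. System Model and Background

Let $[k]=\{1,\dots,k\}$ and $H_k=\sum_{i\in[k]}1/i$. Information is measured in nats, and $d(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. Integrals without limits are over $u\in(0,1]$. The database $\mathcal X$ has $n$ files, which we identify with their indices. Throughout, $\alpha\ge2$ divides $n$.

**Definition 1 (Layout).** An $(n,\alpha,\rho)$-*layout* is a family of $\alpha$-subsets of $\mathcal X$, called *pools*, such that every file lies in at least one and at most $\rho$ pools. Each pool is held by a server, which answers each query with an independent uniform sample from that pool.

**Definition 2 (SRS DNA PIR scheme, following [5]).** The desired file $X$ is uniform on $\mathcal X$. At each step, a scheme $\mathcal S$ uses $X$, private randomness, and the earlier responses either to query a pool or to stop. It stops after $\tau<\infty$ queries and must have received $X$. The servers jointly observe the sequence $R$ of queried pools and returned files. The *download cost* is $E_{\mathcal S}=\mathbb E[\tau]$, and the *privacy leakage* is $L_{\mathcal S}=I(X;R)$.

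The case $\rho=1$ is the setting analyzed in [5].

**Example 1.** If $L_{\mathcal S}=0$, every file must be received, since the servers can rule out any missing file. For $\rho=1$ this costs $nH_\alpha$. In any layout, when $j$ files are missing, a query returns one of them with probability at most $\min\{1,j/\alpha\}$. The cost is therefore at least $n-\alpha+\alpha H_\alpha$. This value is attained when every $\alpha$-subset is a pool, which takes $\rho=\binom{n-1}{\alpha-1}$.

**Problem 1.** Determine $E_{n,\alpha,\rho}(L)$, the infimum of $E_{\mathcal S}$ over all $(n,\alpha,\rho)$-layouts and all schemes with $L_{\mathcal S}\le L$.

In asymptotic statements, $n$, $\rho$, and $L\ge0$ depend on $\alpha$, and
$$
\alpha\to\infty,\qquad \frac{ne^{-L}}{\alpha\ln\alpha}\to\infty. \tag{1}
$$
By Example 1, the second condition is necessary for a cost of $(1+o(1))n$ at $L=0$.

For $b>0$, let $w_b(u)=\ln(1+b/u)$. For $\ell\in[0,\infty]$, let $\mathcal V_\ell$ be the set of positive integrable functions $V$ on $(0,1]$ with $V\le e^\ell$ and $\int\ln V\ge0$. For $0\le r<\infty$, define
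$$
A_\ell(b)=\inf_{V\in\mathcal V_\ell}\int w_bV,\qquad
\Gamma(r,\ell)=\sup_{b>0}\frac{A_\ell(b)}{r+\ln(1+b)}, \tag{2}
$$
and set $\Gamma(\infty,\ell)=1$.

**Theorem 1.** *Assume (1). If $\alpha^{-1}\ln\rho\to r\in[0,\infty]$ and $L\to\ell\in[0,\infty]$, then*
$$
\frac{E_{n,\alpha,\rho}(L)}{ne^{-L}}\longrightarrow\Gamma(r,\ell).
$$

The proof is completed in Section IV-B. We first evaluate $\Gamma$.

The inner problem in (2) is solved by water-filling [9]. For $\ell>0$, put
$$
V_b(u)=\min\{e^\ell,\ \theta(b)/w_b(u)\},
$$
where $\theta(b)$ is chosen so that $\int\ln V_b=0$. There is exactly one such value, because this integral increases continuously and strictly from $-\infty$ to $\ell$ as a function of $\theta$. For $\ell=0$, put $V_b\equiv1$. In both cases $V_b$ is continuous, bounded, and nondecreasing.

**Lemma 1.** *We have $A_\ell(b)=\int w_bV_b$, and $\Gamma$ is lower semicontinuous on $[0,\infty)\times[0,\infty]$.*

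*Proof.* For $\theta>0$, let $\psi_{\theta,\ell}(u)=\min_{0<v\le e^\ell}(w_b(u)v-\theta\ln v)$. Every $V\in\mathcal V_\ell$ satisfies $\int w_bV\ge\int\psi_{\theta,\ell}$. If $\ell>0$, equality holds for $V=V_b$ and $\theta=\theta(b)$. If $\ell=0$, then $V=1$ almost everywhere. In that case $\psi_{\theta,0}$ is nonnegative and equals $w_b$ wherever $w_b\le\theta$, so equality is approached as $\theta\to\infty$. Thus
$$
A_\ell(b)=\int w_bV_b=\sup_{\theta>0}\int\psi_{\theta,\ell}. \tag{3}
$$
For fixed $b$ and $\theta$, the last integrand is continuous in $\ell$. It is bounded below by a constant, since $w_b\ge\ln(1+b)$. By Fatou's lemma its integral is lower semicontinuous in $\ell$. The suprema and the division in (2) and (3) preserve this property. ∎

Next, define
$$
q_b(u)=\frac{u+b}{1+b},\qquad C_\ell(b)=\int\frac{V_b}{q_b},\qquad
r_\ell(b)=\frac1{C_\ell(b)}\int\frac{V_b(u)}{q_b(u)}\,d(q_b(u)\|u).
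$$

**Lemma 2.** *For every $r\in(0,1)$ there is $b>0$ with $r_\ell(b)=r$. Any such $b$ attains the supremum in (2), and $\Gamma(r,\ell)=C_\ell(b)$.*

*Proof.* Expanding the divergences gives, for $q,u\in(0,1)$ and $b'>0$,
$$
q\,w_{b'}(u)=d(q\|u)+\ln(1+b')-d(q\|q_{b'}(u)).
$$
Take $q=q_b(u)$, multiply by $V_b/q_b$, and integrate. This yields
$$
A_\ell(b')\le\int w_{b'}V_b\le C_\ell(b)\bigl(r_\ell(b)+\ln(1+b')\bigr), \tag{4}
$$
with equality throughout for $b'=b$. The second assertion follows.

For the first assertion we use the intermediate value theorem. If $b<b'$, then $w_b\le w_{b'}\le(b'/b)w_b$. For $\ell>0$ this gives $\theta(b)\le\theta(b')\le(b'/b)\theta(b)$. Hence $b/b'\le V_{b'}/V_b\le b'/b$ for every $\ell$. It follows that $A_\ell$, $C_\ell$, and $r_\ell(b)=A_\ell(b)/C_\ell(b)-\ln(1+b)$ are continuous.

By Jensen's inequality, $C_\ell(b)\ge\int V_b\ge1$. Therefore $r_\ell(b)\le A_\ell(b)\le\int w_b$, which tends to $0$ as $b\to0$.

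For large $b$, put $f_b=w_b/\ln(1+b)$, so that
$$
1\le f_b(u)\le1+\frac{\ln(1/u)}{\ln(1+b)}. \tag{5}
$$
We have $V_b(1)/f_b\le V_b\le V_b(1)$. Integrating logarithms gives $0\le\ln V_b(1)\le1/\ln(1+b)$. Thus $V_b\to1$ pointwise and boundedly as $b\to\infty$, while $q_b\to1$ uniformly. Consequently $C_\ell(b)\to1$, and Fatou's lemma gives $\liminf r_\ell(b)\ge\int\ln(1/u)=1$. ∎

**Lemma 3.** *The function $\Gamma(\cdot,\ell)$ is strictly decreasing on $[0,1]$ and equals $1$ on $[1,\infty]$. Moreover, $\Gamma(0,0)=\infty$ and*
$$
\Gamma(0,\ell)=\begin{cases}e^\ell\bigl(1+\ln(1/\ell)\bigr),&0<\ell\le1,\\ e,&1\le\ell\le\infty.\end{cases}
$$

*Proof.* By Jensen's inequality and (5), $\ln(1+b)\le A_\ell(b)\le1+\ln(1+b)$. Hence $\Gamma\ge1$, with equality for $r\ge1$. The function $\Gamma$ is nonincreasing in $r$. For $0<r<1$ the supremum in (2) is attained, so $\Gamma(r',\ell)>\Gamma(r,\ell)$ whenever $r'<r$. This proves strict monotonicity on $[0,1]$.

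For $r=0$, note that $f_b(u)\le1/u$ and that $f_b(u)\to1/u$ as $b\to0$. This gives $\Gamma(0,0)=\infty$. For $\ell>0$, let $V^*(u)=\min\{e^\ell,\theta u\}$, where $\theta=e^\ell/\ell$ if $\ell\le1$ and $\theta=e$ otherwise. Then $\int\ln V^*=0$, so $\Gamma(0,\ell)\le\int V^*/u$. Conversely, the argument for (3) and Fatou's lemma give
$$
\Gamma(0,\ell)\ge\liminf_{b\to0}\int\min_{0<v\le e^\ell}(f_bv-\theta\ln v)\ge\int\Bigl(\frac{V^*}u-\theta\ln V^*\Bigr)=\int\frac{V^*}u.
$$
The last integral has the stated value. ∎

Corollary 1 follows from Theorem 1 and Lemma 3 by passing to subsequences along which $L$ and $\alpha^{-1}\ln\rho$ converge in $[0,\infty]$.

**Corollary 1.** *Assume (1).*

1. *If $\liminf L>0$, then $E_{n,\alpha,\rho}(L)\sim E_{n,\alpha,1}(L)$ if and only if $\ln\rho=o(\alpha)$.*
2. *We have $E_{n,\alpha,\rho}(L)\sim ne^{-L}$ if and only if $\liminf\alpha^{-1}\ln\rho\ge1$.*

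## III. A Lower Bound on the Cost–Leakage Tradeoff

The bounds in [5] use a submartingale that tracks the number of distinct files returned by each server. With overlapping pools, one query affects many servers. We instead assign a score to each received file. Small leakage forces a large total score, while limited replication bounds the score earned per query.

Fix a layout, a number $b>0$, and a scheme with $E_{\mathcal S}<\infty$ and $L_{\mathcal S}\le L$. Let $P_t$ be the $t$-th queried pool, with $P_t=\emptyset$ for $t>\tau$. Let $\mathcal F_t$ be generated by $X$, the private randomness, and the first $t$ responses. Then $P_{t+1}$ is $\mathcal F_t$-measurable. Put
$$
\beta=1-1/\alpha,\qquad G_x(t)=|\{s\le t:x\in P_s\}|.
$$
If $x$ is first returned by query $t+1$, its *age* is $G_x=G_x(t)$ and its *score* is $\ln(1+b\beta^{-G_x})$. A file that is never returned has age $\infty$ and score $0$. Let $\Phi$ be the sum of all scores.

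**Lemma 4.** $\mathbb E[\Phi]\ge\beta\,ne^{-L}A_L(b)$.

*Proof.* Let $\pi_i=\beta^i-\beta^{i+1}$ for $i\ge0$. Given the past, a query to a pool containing $x$ returns $x$ with probability $1/\alpha$. Hence $\Pr(G_x=i\mid X)\le\pi_i$ for every $x$. Since $G_X$ is finite and $\sum_i\pi_i=1$, it follows that $\Pr(G_X=i)=\pi_i$.

Let $X'$ be a uniform file independent of $R$, and put $\nu_i=\Pr(G_{X'}=i)\le\pi_i$. The age $G_x$ is a function of $(x,R)$. The data-processing inequality for relative entropy [9] therefore gives
$$
L\ge I(X;R)\ge\sum_{i\ge0}\pi_i\ln\frac{\pi_i}{\nu_i}.
$$
Define $V(u)=e^L\nu_i/\pi_i$ on $(\beta^{i+1},\beta^i]$, an interval of length $\pi_i$. Then $V\in\mathcal V_L$. On this interval,
$$
\ln(1+b\beta^{-i})\ge\ln(1+\beta b/u)\ge\beta w_b(u).
$$
Consequently,
$$
\mathbb E[\Phi]=n\sum_i\nu_i\ln(1+b\beta^{-i})\ge\beta ne^{-L}\int w_bV\ge\beta ne^{-L}A_L(b).\qquad∎
$$

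Let $Z_x(t)=\beta^{-G_x(t)}$ if $x$ is not among the first $t$ responses, and let $Z_x(t)=0$ otherwise. For each pool $P$, define
$$
M_P(t)=\prod_{x\in P}\frac{1+bZ_x(t)}{1+b}.
$$
Each factor is the wealth of a gambler who stakes a fraction $b/(1+b)$ of the initial capital on $x$ remaining unseen.

**Lemma 5.** *$M_P$ is a nonnegative supermartingale with $M_P(0)=1$.*

*Proof.* Expanding the product writes $M_P$ as a convex combination of the processes $\prod_{x\in U}Z_x$ with $U\subseteq P$. Suppose that such a product is nonzero at time $t$, and let $j=|U\cap P_{t+1}|$. With probability $1-j/\alpha$ the product is multiplied by $\beta^{-j}$, and otherwise it vanishes. Bernoulli's inequality gives $(1-j/\alpha)\beta^{-j}\le1$. ∎

**Lemma 6.** *Let $\bar r=\alpha^{-1}\ln(e\alpha^4\rho)$. Then $\mathbb E[\Phi]\le(1+1/\alpha)\bigl(\bar r+\ln(1+b)\bigr)E_{\mathcal S}$.*

*Proof.* Put $B=\ln(1+b)$ and $y=\ln(\alpha^4\rho)$, so that $y+1=\alpha\bar r$. If query $t+1$ returns $x$, the total score increases by $\ln(1+bZ_x(t))\ge0$. Moreover,
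$$
\sum_{x\in P}\ln(1+bZ_x(t))=\alpha B+\ln M_P(t). \tag{6}
$$
For $t<\tau$, call query $t+1$ *ordinary* if $\ln M_{P_{t+1}}(t)\le y$. This event is $\mathcal F_t$-measurable. By (6), an ordinary query earns at most $B+y/\alpha$ in conditional expectation. Hence ordinary queries contribute at most $(B+\bar r)E_{\mathcal S}$ to $\mathbb E[\Phi]$.

Every other query is made to a pool $P$ with $Y_P:=\sup_t\ln M_P(t)>y$. Such a pool supplies at most $\alpha$ new files. By (6), each of them has score at most $\alpha B+Y_P$.

Let $\sigma_P$ be the first $t$ with $P_{t+1}\cap P\ne\emptyset$, and let $\mu_P=\Pr(\sigma_P<\infty)$. Then $\sigma_P$ is a stopping time, and $M_P(t)=1$ for $t\le\sigma_P$. Ville's inequality [10] states that a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. Applying it from time $\sigma_P$ gives $\Pr(Y_P>z)\le\mu_Pe^{-z}$ for $z\ge0$. Integrating this tail,
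$$
\mathbb E\bigl[(\alpha B+Y_P)\mathbf 1\{Y_P>y\}\bigr]\le(\alpha B+y+1)e^{-y}\mu_P=\frac{(B+\bar r)\mu_P}{\alpha^3\rho}.
$$
Each queried pool meets at most $\alpha\rho$ pools, so $\sum_P\mu_P\le\alpha\rho E_{\mathcal S}$. The remaining queries therefore contribute at most $(B+\bar r)E_{\mathcal S}/\alpha$. ∎

Combining Lemmas 4 and 6 and optimizing over $b$ gives a bound that does not require (1).

**Theorem 2.** *For all $n$, $\alpha\ge2$, $\rho\ge1$, and $L\ge0$,*
$$
E_{n,\alpha,\rho}(L)\ge\frac{\alpha-1}{\alpha+1}\;ne^{-L}\;\Gamma\!\left(\frac{\ln(e\alpha^4\rho)}{\alpha},\,L\right).
$$

## IV. Constructions of SRS DNA PIR Schemes

The first two schemes start from a *reference procedure* that ignores $X$ and abandons parts of the database at random. The actual scheme conditions each random choice on not abandoning $X$ prematurely. A *record* $\omega$ lists these choices together with $R$.

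**Lemma 7.** *Let $Q$ be the law of the record under the reference procedure. Suppose that each record determines disjoint sets $S_i\subseteq\mathcal X$, and that there are constants $W_i\in(0,1]$ such that, under $\mathcal S$,*
$$
\Pr(\omega\mid X=x)=Q(\omega)\sum_i\frac{\mathbf 1\{x\in S_i(\omega)\}}{W_i}. \tag{7}
$$
*Then $L_{\mathcal S}\le\sum_i\frac{\mathbb E_Q|S_i|}{nW_i}\ln\frac1{W_i}$.*

*Proof.* The leakage is at most the mutual information between $X$ and the record. This is at most the average over $x$ of the relative entropy of $\Pr(\cdot\mid X=x)$ with respect to $Q$. By (7), that relative entropy equals $\sum_iQ(x\in S_i)W_i^{-1}\ln W_i^{-1}$. ∎

### A. A Scheme for Disjoint Pools

**Construction 1.** Let $L>0$. Put $\lambda=e^{1-L}$ if $L\ge1$, and $\lambda=1/L$ otherwise. Let $W_0=1$ and $W_i=\min\{1,\lambda(\alpha-i+1)/\alpha\}$ for $i\in[\alpha]$. Partition $\mathcal X$ into pools and visit them in a fixed order. At each pool, do the following for $i=1,\dots,\alpha$.

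1. If the pool contains $X$ and $X$ has not appeared, go to Step 2. Otherwise, go to Step 2 with probability $W_i/W_{i-1}$, and leave the pool with the remaining probability.
2. Query the pool until a new file appears.

**Lemma 8.** *Construction 1 satisfies $L_{\mathcal S}\le L$ and $E_{\mathcal S}\le ne^{-L}\Gamma(0,L)+\alpha H_\alpha$.*

*Proof.* The reference procedure always makes the random choice in Step 1. Let $S_i$ contain the $i$-th distinct file of every pool that returns at least $i$ distinct files. The ratios in Step 1 telescope, so (7) holds. Also $\mathbb E_Q|S_i|=nW_i/\alpha$. Lemma 7 gives
$$
L_{\mathcal S}\le-\frac1\alpha\sum_{i=1}^\alpha\ln W_i\le-\int\ln\min\{1,\lambda u\}=L.
$$
The pool containing $X$ costs at most $\alpha H_\alpha$. Every other pool costs
$$
\sum_{i=1}^\alpha\frac{\alpha W_i}{\alpha-i+1}\le\alpha\int\min\{1/u,\lambda\}=\alpha e^{-L}\Gamma(0,L).\qquad∎
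$$

### B. A Scheme for Overlapping Pools

We use the standard random covering argument [11].

**Lemma 9.** *Let $\mathcal U$ be a family of subsets of an $N$-set. Suppose that, for each $U\in\mathcal U$, a uniform $a$-subset has at least $h$ elements in $U$ with probability at least $\gamma>0$. Then some family of at most $\lceil N/\gamma\rceil$ $a$-subsets contains such a subset for every $U\in\mathcal U$.*

*In particular, fix $0<p<q<1$, and let $a\to\infty$, $a=o(N)$, and $\ln N=o(a)$. Then $\exp(a\,d(q\|p)+o(a))$ subsets suffice for $h=qa$ and all $U$ with $|U|\ge pN$.*

*Proof.* Choose the subsets independently. The probability that some $U$ is not served is at most $2^Ne^{-N}<1$.

For the second assertion, draw a subset one element at a time. Each element falls in $U$ with conditional probability at least $p-a/N$. Hence the size of the intersection dominates a binomial variable with parameters $a$ and $p-o(1)$. By Stirling's formula, this variable equals $\lceil qa\rceil$ with probability $\exp(-a\,d(q\|p)+o(a))$. ∎

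The next lemma is used to collect the last few files.

**Lemma 10.** *Let $\mathcal Y$ be a set of $K\ge\alpha$ files, and let $0<\eta\le1$. There is a family of at most $4K^3e^{\eta\alpha}$ pools with union $\mathcal Y$ that has the following property. For $0<\delta\le1$, any prescribed set of at most $\delta K$ files of $\mathcal Y$ can be collected at expected cost at most*
$$
\frac{\delta K}{\eta}\ln\frac{e^2}{\delta}+\alpha H_\alpha.
$$

*Proof.* For $j\in[K]$, let $h_j=\min\{j,\lceil\eta\alpha/\ln(eK/j)\rceil\}\le\alpha$. A uniform $h_j$-subset lies inside a given $j$-set with probability
$$
\binom j{h_j}\Big/\binom K{h_j}\ge\Bigl(\frac j{eK}\Bigr)^{h_j}\ge\frac{e^{-\eta\alpha}}{eK}.
$$
By Lemma 9, there are at most $4K^2e^{\eta\alpha}$ sets of size $h_j$ such that every $j$-set contains one of them. Extend each of these sets to a pool inside $\mathcal Y$, and do this for all $j$. The pools for $j=1$ cover $\mathcal Y$.

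When $j$ prescribed files remain, query a pool that contains $h_j$ of them. The expected wait is at most
$$
\frac{\alpha}{h_j}\le\frac1\eta\ln\frac{eK}j+\frac\alpha j\mathbf 1\{j\le\alpha\}.
$$
Sum over $j\le\delta K$ and use $\int_0^{\delta K}\ln(eK/z)\,dz=\delta K\ln(e^2/\delta)$. ∎

By Lemma 9, raising the fraction of missing files from $u$ to $q$ can be done with replication exponent $d(q\|u)$. This exponent is unbounded as $u\to0$. We therefore build each pool from blocks at different stages of collection, so that only the *average* exponent is needed. The staggered schedule is inspired by spatial coupling [12]. For $q=1$ the average is $\int\ln(1/u)=1$, which explains the threshold $e^\alpha$.

Fix $\eta\in(0,1]$, an integer $k\ge2$, and integers $k=s_1\ge\dots\ge s_k\ge1$. Let $p_i=1-i/k$, and fix $q_i\in(p_i,1)$ for $i\in[k-1]$. Define
$$
c=\frac1{k^2}\sum_{i=1}^{k-1}\frac{s_i}{q_i},\qquad a_i=\frac{s_i}{k^2c\,q_i},\qquad\Lambda=\frac1k\sum_{i=1}^k\ln\frac k{s_i}.
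$$
Note that $\sum_{i<k}a_i=1$.

**Construction 2.** Assume (1) and $\Lambda\le L$. Choose a multiple $N$ of $k$ such that $K=k^3N$ satisfies
$$
K/(\alpha\ln\alpha)\to\infty,\qquad K=o(ne^{-L}),\qquad K\le\alpha^2.
$$
Split $\mathcal X$ into $J=\lfloor n/K\rfloor-1$ *modules* of size $K$ and a remainder $\mathcal X_0$ with $K\le|\mathcal X_0|<2K$. Each module consists of $k^2$ numbered *batches*, and each batch consists of $k$ *blocks* of size $N$.

*Layout.* For $i\in[k-1]$, let $\alpha_i=\lfloor a_i\alpha\rfloor$. In every block, fix the family given by Lemma 9 for $(a,p,q)=(\alpha_i,p_i,q_i)$, and call its members *$i$-pieces*. Within each module, consider every way of choosing at most one $i$-piece for each $i$. Extend the union of the chosen pieces to a pool, using files of the same module. Finally, add the pools of Lemma 10 for each module and for $\mathcal X_0$.

*Reference procedure.* Initially no file is marked and every block is at level $1$. Unspecified choices follow fixed rules.

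1. Collect $\mathcal X_0$ by Lemma 10 and mark its files at level $0$. Select $J'=\lceil Je^{\Lambda-L}\rceil$ modules uniformly at random. Apply Steps 2 and 3 to each selected module, in a fixed order.
2. Run phases $t=1,\dots,k^2+k-2$. Phase $t$ has a *task* $i$ for each $i\in[k-1]$ with $t-i+1\in[k^2]$. Task $i$ treats, one after another, the $s_i$ blocks of batch $t-i+1$ that have reached level $i$. It must mark $N/k$ further files in each of them.
   - Before each query, every unfinished task $i$ picks an $i$-piece of its current block with at least $q_i\alpha_i$ unmarked files. The pool formed from these pieces is queried.
   - If the response is an unmarked file in the piece of task $i$, it is marked at level $i$. Any other response is ignored.
   - When all tasks have finished, each task $i$ promotes a uniformly random set of $s_{i+1}$ of its blocks to level $i+1$ and abandons the rest.
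3. Collect by Lemma 10 all unmarked files in the blocks that have reached level $k$, and mark them at level $k$.

*Scheme.* Run the reference procedure with one change. While $X$ is unmarked, condition the selection in Step 1 on including the module of $X$, and condition every promotion involving the block of $X$ on promoting that block.

**Lemma 11.** *For large $\alpha$, Construction 2 is well defined, retrieves $X$, and satisfies $L_{\mathcal S}\le L$. Each file lies in at most*
$$
\exp\Bigl(\alpha\max\Bigl\{\eta,\ \sum_{i<k}a_i\,d(q_i\|p_i)\Bigr\}+o(\alpha)\Bigr)
$$
*pools, and*
$$
\limsup_{\alpha\to\infty}\frac{E_{\mathcal S}}{ne^{-L}}\le e^\Lambda\left(\Bigl(1+\frac1k\Bigr)c+\frac{\ln(e^2k)}{\eta k}\right). \tag{8}
$$

*Proof.* We have $J'\le J$ because $\Lambda\le L$. The current block of task $i$ has more than $p_iN$ unmarked files, so the required piece exists. Simultaneous tasks use different batches, so their pieces are disjoint. The block of $X$ is never abandoned while $X$ is unmarked. Hence $X$ is eventually marked, and in particular received.

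*Replication.* The number of blocks in a module is a constant, and $K\le\alpha^2$. By Lemma 9, a module contains at most $\exp(\alpha a_id(q_i\|p_i)+o(\alpha))$ $i$-pieces. Multiply over $i$ and add the pools of Lemma 10. This bounds the number of pools in a module or in $\mathcal X_0$, and hence the number containing any one file.

*Leakage.* Let $S_i$ be the set of files marked at level $i$. Put $W_0=1$ and $W_i=J's_i/(Jk)$ for $i\in[k]$. Suppose that $X=x\in S_i$ with $i\ge1$. The conditioned choices are the module selection and the first $i-1$ promotions of the block of $x$. Together they multiply the probability of the record by
$$
\frac J{J'}\prod_{j<i}\frac{s_j}{s_{j+1}}=\frac1{W_i}.
$$
If $x\in S_0$, no choice is conditioned. Records that leave $x$ unmarked have probability zero given $X=x$. Thus (7) holds. For $i\ge1$ we have $|S_i|=J'ks_iN$, so $|S_i|/(nW_i)=JK/(kn)\le1/k$. Lemma 7 gives $L_{\mathcal S}\le\ln(J/J')+\Lambda\le L$.

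*Cost.* Task $i$ needs $s_iN/k$ marks. While it is unfinished, each query supplies one with conditional probability at least $q_i\alpha_i/\alpha$, which tends to $s_i/(k^2c)$. Its duration is therefore dominated by a negative binomial variable with mean $(1+o(1))kcN$ and variance $O(N)$. The expected excess of the duration over this mean is $O(\sqrt N)$.

A phase has fewer than $k$ tasks, so its expected length is at most $(1+o(1))kcN$. Step 2 thus costs at most $(1+1/k+o(1))cK$ per module. Step 3 collects at most $K/k$ files, so by Lemma 10 it costs at most $K\ln(e^2k)/(\eta k)+o(K)$. Finally, $J'K\le ne^{\Lambda-L}+K$, and collecting $\mathcal X_0$ costs $O(K)=o(ne^{-L})$. These estimates give (8). ∎

*Proof of Theorem 1.* The lower bound follows from Theorem 2 and Lemma 1 when $r<\infty$, and from Theorem 2 and $\Gamma\ge1$ when $r=\infty$.

If $r=\ell=0$, no upper bound is needed. If $r=0$ and $\ell>0$, the upper bound follows from Lemma 8, condition (1), and the continuity of $\Gamma(0,\cdot)$ on $(0,\infty]$.

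Now let $r>0$. Put $r_1=\min\{r,1\}$ and fix $0<\eta<r_1$. By Lemma 2, there is $b$ with $r_\ell(b)=\eta$. In Construction 2, take
$$
s_i=\left\lceil\frac{k\,V_b(p_{i-1})}{V_b(1)}\right\rceil,\qquad q_i=q_b(p_i).
$$
Since $V_b$ is nondecreasing and $\int\ln V_b=0$,
$$
\Lambda\le\ln V_b(1)-\frac1k\sum_{i=1}^k\ln V_b(p_{i-1})\le\ln V_b(1)\le\ell.
$$
If $\ell>0$, the middle inequality is strict, because $V_b(u)\to0$ as $u\to0$. If $\ell=0$, then $\Lambda=0$. In both cases, $\Lambda\le L$ for large $\alpha$.

As $k\to\infty$, we have
$$
c\to\frac{C_\ell(b)}{V_b(1)},\qquad\sum_{i<k}a_i\,d(q_i\|p_i)\to r_\ell(b)=\eta.
$$
Indeed, regard the sums as integrals of step functions on the intervals $(p_i-1/k,p_i]$. Dominated convergence applies because $s_i/(kq_i)\le1+1/b$ and $d(q_i\|p_i)\le\ln(1/p_i)\le\ln(1/u)$ on these intervals.

Since $\eta<r$, Lemma 11 shows that for every sufficiently large fixed $k$, the construction is an $(n,\alpha,\rho)$-layout once $\alpha$ is large. Use $e^\Lambda\le V_b(1)$ in (8) and let $k\to\infty$. This gives
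$$
\limsup\frac{E_{n,\alpha,\rho}(L)}{ne^{-L}}\le C_\ell(b)=\Gamma(\eta,\ell)\le\frac{r_1}{\eta}\,\Gamma(r_1,\ell),
$$
where the last step follows from (2). Let $\eta\uparrow r_1$, and note that $\Gamma(r_1,\ell)=\Gamma(r,\ell)$ by Lemma 3. ∎

### C. Perfect Privacy with Subexponential Replication

For $L=0$ and $\ln\rho=o(\alpha)$, Theorem 1 says only that the cost per file diverges. The same tools give its rate of growth.

**Theorem 3.** *Assume (1) with $L=0$, and let $\ln\rho=o(\alpha)$. Then*
$$
E_{n,\alpha,\rho}(0)\sim n\ln\frac{\alpha}{\ln(\alpha\rho)}.
$$

*Proof.* Let $\kappa=\ln(\alpha/\ln(\alpha\rho))$, which tends to infinity. Then $\ln(1/\bar r)=\kappa+O(1)$. Moreover,
$$
A_0(b)=(1+b)\ln(1+b)-b\ln b\ge b\ln(1/b).
$$
Taking $b=\bar r\kappa$ in (2) gives $\Gamma(\bar r,0)\ge\frac{\kappa}{1+\kappa}\ln\frac1{\bar r\kappa}\sim\kappa$. Theorem 2 now yields the lower bound.

If $\rho\le\alpha^{20}$, then $\kappa\sim\ln\alpha$, and collecting all files from disjoint pools costs $nH_\alpha\sim n\kappa$.

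Otherwise, put $\eta=(\ln\rho)/(2\alpha)$ and $\delta=\eta/\kappa$, so that $\ln(1/\delta)\sim\kappa$. Partition $\mathcal X$ into pools, and group these pools into modules of between $\alpha\ln\alpha$ and $\alpha^2$ files. Add the pools of Lemma 10 to each module. Every file then lies in at most $1+4\alpha^6\sqrt\rho\le\rho$ pools.

Query each pool of the partition until at most $\delta\alpha$ of its files are missing. This costs
$$
n(H_\alpha-H_{\lfloor\delta\alpha\rfloor})\le n\bigl(1+\ln(1/\delta)\bigr)\sim n\kappa.
$$
By Lemma 10, collecting the remaining files costs $O(n)$. The procedure does not use $X$, so its leakage is zero. ∎

## V. Numerical Comparison

For perfect privacy, Lemma 2 gives the curve in closed form:
$$
\Gamma=(1+b)\ln\Bigl(1+\frac1b\Bigr),\qquad r=\frac{(1+b)\ln(1+b)-b\ln b}{\Gamma}-\ln(1+b).
$$

| $b$ | $0.01$ | $0.1$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
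| Replication exponent $r$ | $0.0021$ | $0.032$ | $0.307$ | $0.798$ | $1$ |
| Queries per file $\Gamma(r,0)$ | $4.66$ | $2.64$ | $1.39$ | $1.05$ | $1$ |

For instance, under (1), the optimal cost with $(e/2)^\alpha$ copies per file is $(2\ln2+o(1))n$.

Theorem 2 is also informative for finite parameters. Jensen's inequality gives $A_L(b)\ge\exp\int\ln w_b$. Together with $w_b(u)\ge b/(u+b/2)$ and $r+\ln(1+b)\le be^{r/b}$, this yields
$$
\ln\Gamma(r,L)\ge-\frac rb-\int\ln\Bigl(u+\frac b2\Bigr).
$$
Take $\alpha=\rho=10^6$ and $b=0.005$. Every layout and scheme then costs at least $2.63\,ne^{-L}$. For $L\ge1$, Construction 1 costs at most $2.72\,ne^{-L}+\alpha H_\alpha$ without replication. For a sufficiently large database, a million copies per file therefore save less than $4\%$.

For disjoint pools and fixed $L>0$, the closed-form lower bound of [5] is asymptotic to $-n\ln(1-e^{-L})$ under (1). At $L=1$ this is about $0.46n$, whereas Theorem 1 shows that the optimum is $(1+o(1))n$.

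## VI. Conclusion and Extensions

In the regime (1), we determined the first-order download cost of SRS DNA PIR with fully colluding servers and overlapping uncoded pools of equal size. When the leakage is bounded away from zero, a first-order gain requires exponential replication. Matching direct access requires a replication exponent of at least $1$, and exponent $1$ suffices.

We have not determined the optimum for fixed $\alpha$, or when $ne^{-L}=O(\alpha\ln\alpha)$, although Theorem 2 still applies there. It would also be useful to replace the random families of Lemma 9 by explicit ones that can be searched efficiently.

## References

[1] G. M. Church, Y. Gao, and S. Kosuri, "Next-generation digital information storage in DNA," *Science*, vol. 337, 2012.

[2] D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, "Cover your bases: How to minimize the sequencing coverage in DNA storage systems," in *Proc. IEEE ISIT*, 2023.

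[3] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[4] C. Wang *et al.*, work introducing single-server SRS DNA PIR, 2026; cited here through [5] and [6, ref. 21].

[5] C. Wang, N. Silberstein, and E. Yaakobi, "Sequential random sampling PIR with multiple colluding servers in DNA-based data storage," arXiv:2610.10211.

[6] C. Wang, N. Silberstein, and E. Yaakobi, "Random sampling PIR for coded DNA storage," arXiv:2612.43928.

[7] G. Erdoğan, D. Bar-Lev, R. Bitar, A. Wachter-Zeh, and Z. Yakhini, "Private information retrieval for large-scale DNA-based data storage," arXiv:2606.14557.

[8] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," *IEEE J. Sel. Areas Inf. Theory*, 2021; arXiv:2001.08727.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

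[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] P. Erdős and J. Spencer, *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[12] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.
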